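# The Worst-Case Price of Equal Weights in Team Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the predictions of a set of experts in $k$ past rounds, the Team Selection problem asks for a subset whose simple average has the least squared error. Its relaxation, the Weight Assignment problem, allows any convex combination. We determine how far apart the two optima can be. If $g^*$ is the error of the best weights and $F$ is the error of the worst expert, then some team of at most five experts has error at most $g^*+\frac{k}{5k+4}(F-g^*)$. For every $k$ this constant is optimal, even when teams of any size are allowed. We prove three further bounds with optimal constants. At most three experts lose no more than a third of the gain obtained by optimal pooling. At most four lose no more than a quarter of the squared radius of the predictions. If the error vectors have nonnegative inner products, at most six lose no more than $F/6$. In contrast, keeping the experts with the largest optimal weights can be almost as bad as keeping the worst expert, for every team size.

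**Keywords:** Team Selection · Opinion Pooling · Integrality Gap · Approximate Carathéodory Theorem · Rounding

## 1 Introduction

An organization that consults several experts has to turn their opinions into one prediction. It can fit a weight to each expert, or it can appoint a team and give all members the same say. A team is easier to run and to explain, especially if it is small. It is therefore useful to know how much accuracy this choice can cost.

We use the model of Fazli et al. (2014). Expert $i\in\{1,\dots,n\}$ predicted $y_{it}$ in round $t\in\{1,\dots,k\}$, and the outcome was $o_t$. The expert's error vector is $z_i=(y_{it}-o_t)_{t=1}^k\in\mathbb R^k$. A *team* is a nonempty set $S$ of experts, and a *weight vector* is a nonnegative vector $w$ with sum $1$. Their sums of squared errors (SSE) are

$$f(S)=\Big\|\frac1{|S|}\sum_{i\in S}z_i\Big\|^2,\qquad g(w)=\Big\|\sum_i w_iz_i\Big\|^2 .$$

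Let $f^*$ and $g^*$ be the two minima, and let $f_m^*$ be the minimum of $f$ over teams of *at most* $m$ experts.

Fazli et al. use $g^*$ as a lower bound in their tabu search, and several of their heuristics round an optimal $w$. They do not bound the difference $f^*-g^*$. We ask how large it can be, and how many members a team needs to meet the best possible guarantee. The comparison has to be additive: one round with errors $-1$ and $3$ already gives $g^*=0$ and $f^*=1$.

Let $F=\max_i\|z_i\|^2$. Let $R$ be the radius of the smallest ball containing all the $z_i$, or equivalently all the prediction vectors. For an optimal $w$, let $\bar f=\sum_iw_i\|z_i\|^2$, so that $\bar f-g^*$ is the gain from pooling. We prove the following bounds.

| Instances | Team size | SSE in excess of $g^*$ is at most |
|---|---|---|
| all | $\le3$ | $\frac13(\bar f-g^*)$ |
| all | $\le4$ | $\frac14R^2$ |
| all | $\le5$ | $\frac{k}{5k+4}(F-g^*)\le\frac15(F-g^*)$ |
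| $\langle z_i,z_j\rangle\ge0$ for all $i,j$ | $\le6$ | $\frac16F$ |

None of the constants can be improved by allowing larger teams, and for large $k$ none of the sizes can be reduced (Sec. 2). We then give a fast rounding algorithm (Sec. 3), and compare our bounds with a known heuristic and with two variants of the model (Sec. 4).

### 1.1 Related works

Averages of a few selected forecasters perform well in empirical studies (Mannes et al., 2014; Diebold and Shin, 2019). The gain $\bar f-g^*$ is the ambiguity term of Krogh and Vedelsby (1995). On the computational side, Fazli et al. (2014) prove NP-hardness for a prescribed team size. Eremeev et al. (2016) show that the related objective $|S|f(S)$ has no multiplicative approximation unless P = NP.

The closest geometric result is Maurey's lemma (Pisier, 1981; see also Barman, 2015). In Euclidean space, every point in the convex hull of a subset of a ball of radius $R$ is within $R/\sqrt m$ of an average of $m$ points of the subset. These points may repeat, so their average is not the opinion of a team. The no-dimension Carathéodory theorem of Adiprasito et al. (2020) likewise permits unequal coefficients.

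Sampling without replacement gives Maurey's bound with distinct points when all the weights are at most $1/m$ (Gabler, 1981). We make no assumption on the weights. Our second bound says that Maurey's estimate holds with at most $m$ distinct points for $m=4$, and that it fails for every $m>4$. We know of no earlier sharp bound for the distance to the nearest centroid of a subset.

To keep teams small, we use pairwise independent events of which only a few can occur together (Lemma 2). This lemma is only a tool, and we include a proof. Its cases $m=n-2$ and $x_1=\dots=x_n$ follow, by taking complements, from results of Ramachandra and Natarajan (2023), who also use the device of dividing all probabilities by the largest one. Our proof uses conditional Poisson sampling (Chen et al., 1994) and a Hessian signature argument familiar from Lorentzian polynomials (Brändén and Huh, 2020).

## 2 Integrality Gap

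### 2.1 Small random teams

Choosing experts independently makes the expected error easy to compute, but may produce a large team. We first show that the same first and second moments can be obtained with a bounded team size.

Write $a^S=\prod_{i\in S}a_i$ and $e_m(a)=\sum_{|S|=m}a^S$. We use the theorem of Marcus and Lopes (1957) that $e_m^{1/m}$ is concave on $(0,\infty)^n$ for $1\le m\le n$. In particular, $\log e_m$ is concave there.

**Lemma 1.** *Let $x\in(0,1)^n$ have integer sum $m\ge1$, and let $v_1,\dots,v_n$ be Euclidean vectors with $\sum_ix_iv_i=0$. Then some set $S$ of size $m+1$ satisfies $\sum_{i,j\in S,\,i\ne j}\langle v_i,v_j\rangle\le0$.*

*Proof.* Note that $n\ge m+1$. The function
$$\psi(\theta)=\log e_m(\exp\theta_1,\dots,\exp\theta_n)-\langle x,\theta\rangle$$
is unchanged when a constant is added to all coordinates. It is at least $\max_{|T|=m}\sum_{i\in T}\theta_i-\langle x,\theta\rangle$. This lower bound is continuous and positively homogeneous, and it is positive for nonconstant $\theta$ because $0<x_i<1$. Hence $\psi$ has a minimizer $\theta$. With $a_i=\exp\theta_i$, the equation $\nabla\psi(\theta)=0$ reads
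$$\sum_{|T|=m,\ i\in T}a^T=e_m(a)\,x_i .$$

Define a symmetric matrix $H$ by $H_{ii}=0$ and
$$H_{ij}=\sum_{|S|=m+1,\ i,j\in S}a^S\qquad(i\ne j).$$
Then $H=\operatorname{diag}(a)\,\nabla^2e_{m+1}(a)\operatorname{diag}(a)$. Log-concavity gives $\nabla^2e_{m+1}\preceq\nabla e_{m+1}\nabla e_{m+1}^T/e_{m+1}$, so $H$ has at most one positive eigenvalue.

For the vector $u$ with $u_j=1/a_j$ we have
$$(Hu)_i=(n-m)\sum_{|T|=m,\ i\in T}a^T=(n-m)e_m(a)\,x_i .$$
Thus $u^THu>0$, and $y^THu=0$ whenever $y\perp x$. If such a $y$ had $y^THy>0$, then $H$ would be positive definite on a plane. So $y^THy\le0$ for all $y\perp x$. Applying this to each coordinate of the $v_i$ gives
$$0\ge\sum_{i,j}H_{ij}\langle v_i,v_j\rangle=\sum_{|S|=m+1}a^S\sum_{i,j\in S,\,i\ne j}\langle v_i,v_j\rangle .$$
One of the inner sums is therefore nonpositive. ∎

**Lemma 2.** *Let $m\ge0$ be an integer, and let $x\in[0,1]^n$ satisfy $\sum_ix_i\le m$. There is a random set $S$, possibly empty and always of size at most $m+1$, such that $\Pr(i\in S)=x_i$ and $\Pr(i,j\in S)=x_ix_j$ for all $i\ne j$.*

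*Proof.* Let $K=\{x\in[0,1]^n:\sum_i x_i\le m\}$. By the separating hyperplane theorem, it suffices to show that every multilinear polynomial $\phi$ of degree at most two satisfies
$$\min_{|S|\le m+1}\phi(\mathbf 1_S)\le\min_K\phi .$$
We use induction on $n$, the case $n=0$ being trivial.

Let $x$ now denote a minimizer of $\phi$ on $K$. If a coordinate of $x$ is $0$ or $1$, fix it and apply the induction hypothesis with $m$ or $m-1$, respectively. If all coordinates are fractional and $\sum_i x_i<m$, then $\phi$ is affine in the first coordinate and has an interior local minimum there. We can then set $x_1=0$ without changing $\phi$, and apply induction again.

It remains to treat $x\in(0,1)^n$ with $\sum_i x_i=m$. Here $\nabla\phi(x)=\lambda\mathbf 1$ for some $\lambda$. The Hessian $A$ of $\phi$ has zero diagonal and is positive semidefinite on $\mathbf 1^\perp$.

Put $P=I-x\mathbf 1^T/m$ and $G=P^TAP$. Then $G\succeq0$ and $Gx=0$. The entries of $A-G$ have the form $b_i+b_j$, and $A_{ii}=0$ forces $b_i=-G_{ii}/2$. Consequently, for every $h\in\mathbb R^n$,
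$$\phi(x+h)-\phi(x)=\lambda\sum_ih_i+\frac12h^TGh-\frac12\Big(\sum_ih_i\Big)\Big(\sum_iG_{ii}h_i\Big).$$

Apply Lemma 1 to vectors with Gram matrix $G$. It gives a set $S$ of size $m+1$ with $\sum_{i,j\in S,\,i\ne j}G_{ij}\le0$. Let $\gamma=\lambda+\frac12\sum_iG_{ii}x_i$. Taking $h=-x$ and $h=\mathbf 1_S-x$ yields
$$\phi(0)-\phi(x)=-m\gamma,\qquad \phi(\mathbf 1_S)-\phi(x)=\gamma+\frac12\sum_{i,j\in S,\,i\ne j}G_{ij}\le\gamma .$$
At least one of these two differences is nonpositive. ∎

### 2.2 Upper bounds

Fix any weight vector $w$ and discard the experts of weight zero. Number the others $1,\dots,s$ so that $w_1$ is the largest weight. Define
$$p=\sum_iw_iz_i,\quad v_i=z_i-p,\quad d_i=\|v_i\|^2,\quad V=\sum_iw_id_i,\quad \Delta=\max_id_i,$$
$$c_m=\min\Big\{\Big\|\frac1{|S|}\sum_{i\in S}v_i\Big\|^2:\ S\subseteq\{1,\dots,s\},\ 1\le|S|\le m\Big\}.$$
Single experts are teams, so $d_i\ge c_m$ for every $i$.

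If $w$ is optimal, then $p$ is the shortest vector in the convex hull of the errors, so $\langle z_i,p\rangle\ge\|p\|^2=g^*$. The $w$-average of the left side is $g^*$, so equality holds for all $i\le s$. Hence $v_i\perp p$, and

$$f(S)=g^*+\Big\|\frac1{|S|}\sum_{i\in S}v_i\Big\|^2\ \ \text{for } S\subseteq\{1,\dots,s\},\qquad V=\bar f-g^*,\qquad \Delta\le F-g^*. \tag{1}$$

We return to an arbitrary $w$. Let $x\in[0,1]^s$ have sum $\sigma\le m-1$, and take the random set $S$ of Lemma 2. It always satisfies $c_m|S|^2\le\|\sum_{i\in S}v_i\|^2$. Taking expectations gives

$$c_m\sigma^2\le\Big\|\sum_ix_iv_i\Big\|^2+\sum_ix_i(1-x_i)(d_i-c_m). \tag{2}$$

If $x=\sigma w$ with $0<\sigma\le\min\{m-1,1/w_1\}$, the first term on the right vanishes. With $\nu=\sum_ix_i(1-x_i)$, we get

$$c_m\le\frac{V}{1+\sigma}\qquad\text{and}\qquad c_m\le\frac{\nu}{\sigma^2+\nu}\,\Delta . \tag{3}$$

We can now prove the main result.

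**Theorem 1.** *For every weight vector $w$ with $s$ positive entries,*
$$\text{(a)}\ \ c_3\le\frac V3,\qquad\text{(b)}\ \ c_4\le\frac{R^2}4,\qquad\text{(c)}\ \ c_5\le\frac{s-1}{5s-1}\,\Delta .$$
*If $w$ is optimal and $\langle z_i,z_j\rangle\ge0$ for all $i,j$, then also* (d) $c_6\le F/6$.

*Consequently, every instance satisfies*
$$f_3^*-g^*\le\frac{\bar f-g^*}3,\qquad f_4^*-g^*\le\frac{R^2}4,\qquad f_5^*-g^*\le\frac{k}{5k+4}(F-g^*),$$
*and every instance with nonnegative inner products satisfies $f_6^*-g^*\le F/6$.*

*Proof.* The consequences follow from (1). For the third one, Carathéodory's theorem provides an optimal $w$ with $s\le k+1$.

If $s=1$ then $c_m=0$, so assume $s\ge2$. Put
$$\rho_i=\frac{w_i}{w_1},\qquad J=\sum_{i>1}\rho_i=\frac1{w_1}-1,\qquad D=\sum_{i>1}\rho_id_i .$$
Then $\sum_{i>1}\rho_iv_i=-v_1$ and $(1+J)V=d_1+D$. Let $I$ be a random index with $\Pr(I=i)=\rho_i/J$ for $i>1$. It satisfies $\mathbb Ev_I=-v_1/J$ and $\mathbb Ed_I=D/J$.

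Suppose $\tau>0$ satisfies $1+\tau J\le m-1$ and $\tau\rho_i\le1$ for all $i>1$. Then (2) with $x=(1,\tau\rho_2,\dots,\tau\rho_s)$ gives

$$c_m(1+\tau J)^2\le(1-\tau)^2d_1+\sum_{i>1}\tau\rho_i(1-\tau\rho_i)(d_i-c_m). \tag{4}$$

**(a)** If $J\ge1$, use (3) with $\sigma=2$. If $J<1$, the team $\{1,I\}$ gives
$$4c_3\le\mathbb E\|v_1+v_I\|^2=d_1-\frac{2d_1}J+\frac DJ .$$
Since $d_1\ge c_3$, it follows that
$$(1+J)V=d_1+D\ge4Jc_3+(3-J)d_1\ge3(1+J)c_3 .$$

**(b)** Let $q$ be the center of a ball of radius $R$ containing all the $z_i$. Every random vector $Z$ in this ball satisfies

$$\mathbb E\|Z-\mathbb EZ\|^2\le R^2-\|\mathbb EZ-q\|^2. \tag{5}$$

In particular $V\le R^2$. So for $J\ge2$ the claim follows from (3) with $\sigma=3$.

If $J\le1$, then $w_1\ge\frac12$. Let $L$ equal $1$ with probability $2w_1-1$, and equal $i>1$ with probability $2w_i$. Then $\mathbb Ev_L=-v_1$. The vector $(v_1+v_L)/2$ is the average of a team of one or two experts, so (5) gives
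$$4c_4\le\mathbb E\|v_L-\mathbb Ev_L\|^2\le R^2 .$$

Now let $1<J<2$. Put
$$\mu=\mathbb Ez_I,\qquad\alpha=\|\mu-q\|,\qquad\ell=\|v_1\|/J,\qquad U=\mathbb E\|z_I-\mu\|^2 .$$
By (5), $U\le R^2-\alpha^2$. The team $\{1,I\}$ gives
$$4c_4\le U+(J-1)^2\ell^2,$$
which proves the claim if $\alpha\ge(J-1)\ell$. Otherwise,
$$(J+1)\ell=\|z_1-\mu\|\le R+\alpha<R+(J-1)\ell,$$
so $\ell<R/2$. Then (4) with $\tau=1$ gives
$$5Jc_4\le\big((1+J)^2+J\big)c_4\le D=J(U+\ell^2)\le\tfrac54JR^2 .$$

**(c)** Take $x=\sigma w$ with $\sigma=\min\{4,1+J\}$. By (3) it suffices to prove

$$\frac{\nu}{\sigma^2}\le\frac{s-1}{4s}. \tag{6}$$

If $\sigma=4$, the Cauchy–Schwarz inequality gives $\nu\le4-16/s$, which implies (6). If $\sigma=1+J$, then $x_1=1$, and the same inequality gives $\nu\le J-J^2/(s-1)$. In this case (6) follows from the identity
$$(s-1)^2(1+J)^2-4s\big((s-1)J-J^2\big)=\big(s-1-(s+1)J\big)^2 .$$

**(d)** We may assume $c_6>0$ and rescale so that $c_6=1$. Suppose that $F<6$. If $J\ge4$, then (3) with $\sigma=5$ gives $6\le V\le F$, a contradiction. So $J<4$.

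The inner products are nonnegative, so
$$g^*=\langle z_1,p\rangle\ge w_1\|z_1\|^2=\frac{g^*+d_1}{1+J}.$$
This says that $g^*\ge d_1/J$. Put $\beta=5-d_1/J$. By (1), we have $0\le d_i-1<\beta$ for every $i$. Inequality (4) with $\tau=1$ now gives
$$(1+J)^2\le\beta J-\beta\sum_{i>1}\rho_i^2 .$$
Hence $\beta\ge4$. Since $\beta J=5J-d_1\le5J-1$, we also get
$$0<\beta\sum_{i>1}\rho_i^2\le(J-1)(2-J)\le\tfrac14 .$$
Therefore $1<J<2$, and $\rho_i\le\frac14$ for all $i>1$. This allows us to use (4) with $\tau=\frac32$, which gives
$$\Big(1+\frac32J\Big)^2<\frac{d_1}4+\frac32\beta J=\frac{15}2J-\frac54d_1\le\frac{15}2J-\frac54 .$$
After rearranging, this is $\frac94(J-1)^2<0$, a contradiction. ∎

Part (b) has a purely geometric reading. If a finite set lies in a Euclidean ball of radius $R$, then every point of its convex hull is within $R/2$ of the centroid of at most four distinct points of the set.

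### 2.3 Tightness

**Theorem 2.** *In the four bounds on $f_m^*-g^*$ in Theorem 1, no constant can be decreased, even if $f_m^*$ is replaced by $f^*$. The constant $k/(5k+4)$ is attained for every $k\ge1$. For all sufficiently large $k$, none of the team sizes $3,4,5,6$ can be decreased.*

*Proof.* *The constants $\frac13$ and $\frac14$.* Take one round with errors $-1$ and $3$. Then $w=(\frac34,\frac14)$, $g^*=0$, $f^*=1$, $\bar f=3$ and $R=2$.

*The constant $\frac k{5k+4}$.* The matrix $4(k+1)I+k\mathbf 1\mathbf 1^T$ of order $k$ is positive definite. Choose $z_1,\dots,z_k\in\mathbb R^k$ with this Gram matrix, and add an expert with
$$z_0=-\frac{z_1+\dots+z_k}{k+2}.$$
Then $\|z_0\|^2=k$ and $\langle z_0,z_i\rangle=-(k+2)$ for $i\geq 1$. Also $g^*=0$ and $F=5k+4$.

A team of $j$ experts that omits expert $0$ has SSE $k+4(k+1)/j$. A team consisting of expert $0$ and $j$ others has SSE
$$\frac{k-2j(k+2)+4j(k+1)+kj^2}{(j+1)^2}=k .$$
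Thus $f^*=k$.

*The constant $\frac16$.* Take one leader and $N$ followers, with all errors in $\{0,1\}$. The leader errs only in round 1. Each follower errs in round 2, and in two further rounds in which nobody else errs. So $F=3$.

The leader together with $j\ge 0$ followers has SSE $(1+j^2+2j)/(1+j)^2=1$. A team of $j$ followers has SSE $1+2/j$. Hence $f^*=1$. Giving weight $\frac12$ to the leader and $\frac1{2N}$ to each follower shows that $g^*\le\frac12+\frac1{2N}$. Therefore
$$\frac{f^*-g^*}{F}\ge\frac16-\frac1{6N}.$$

*The sizes.* Let $z_1,\dots,z_k$ be orthonormal. For $2\le m\le k$ we have $f_{m-1}^*-g^*=\frac1{m-1}-\frac1k$, which exceeds $\frac1m$ for large $k$. On the other hand, $\bar f-g^*$, $R^2$, $F-g^*$ and $F$ are all at most $1$. ∎

**Corollary 1.** *If all predictions lie in $[0,1]$, some team of at most four experts has mean squared error within $1/16$ of that of the best weights. The constant is optimal even for binary outcomes and teams of any size.*

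*Proof.* The cube $[0,1]^k$ lies in a ball of squared radius $k/4$, so $(f_4^*-g^*)/k\le1/16$.

For tightness, let one expert always predict $0$ and another always predict $1$. Let the outcome be $1$ in a quarter of the rounds and $0$ in the rest. Then $f^*/k=1/4$ and $g^*/k=3/16$. ∎

## 3 Rounding Algorithm

Once the inner products $\langle z_i,z_j\rangle$ are known, the teams of Theorem 1 can be found by enumerating $O(n^m)$ sets, where $m\le6$. If the team need not be small, the guarantee of part (c) can be reached much faster by the method of conditional expectations.

In the notation of Sec. 2.2, let $c=\frac{s-1}{5s-1}\Delta$ and
$$\Phi(x)=\Big\|\sum_ix_iv_i\Big\|^2-c\Big(\sum_ix_i\Big)^2+\sum_ix_i(1-x_i)(d_i-c).$$

> **Algorithm 1** Rounding optimal weights
>
> **Require:** An optimal weight vector with positive entries $w_1,\dots,w_s$, of which $w_1$ is the largest
>
> **Ensure:** A team containing expert $1$
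>
> 1. $x_i\gets w_i/w_1$ for all $i$
> 2. **for** $i=2,\dots,s$ **do** set $x_i$ to a value in $\{0,1\}$ that minimizes $\Phi(x)$
> 3. **return** $\{i:x_i=1\}$

**Theorem 3.** *Algorithm 1 uses $O(sk)$ arithmetic operations and returns a team $S$ with $f(S)-g^*\le\frac{s-1}{5s-1}(F-g^*)$.*

*Proof.* The proof of (6) for $\sigma=1+J$ is valid for every $J$. So initially $\Phi(x)\le\nu(\Delta-c)-c\sigma^2\le0$.

The function $\Phi$ is affine in each coordinate, so no step increases it. At the end,
$$\Big\|\sum_{i\in S}v_i\Big\|^2-c|S|^2=\Phi(\mathbf 1_S)\le0,$$
and $S$ contains expert $1$. The bound follows from (1). Maintaining the three sums in $\Phi$ costs $O(k)$ operations per step. ∎

## 4 Comparison

### 4.1 Max-Weights

The Max-Weights heuristic of Fazli et al. (2014) keeps the $m$ experts with the largest optimal weights. It also supplies the starting point of their tabu search. Algorithm 1 loses at most a fifth of $F-g^*$. Max-Weights can lose almost all of it, even if $m$ is chosen in hindsight.

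**Theorem 4.** *For every $\varepsilon\in(0,\frac14)$ there is an instance with $g^*=0$ and $F\le1+2\varepsilon^2$ in which the optimal weights are unique and distinct, and every Max-Weights team has SSE at least $(1-\varepsilon)^2$.*

*Proof.* Choose $n$ with $\varepsilon\ln n\ge2\pi$. Let $u_i$ be the unit vector in the plane at angle $\varepsilon\ln i$, and let $\bar u_m=(u_1+\dots+u_m)/m$. Then
$$\|\bar u_m-u_m\|\le\frac\varepsilon m\sum_{i\le m}\ln\frac mi\le\varepsilon .$$

Every unit vector is within $\varepsilon$ of some $u_m$, and hence within $2\varepsilon$ of some $\bar u_m$. The origin is therefore interior to the convex hull of the $\bar u_m$. So we can write $0=\sum_m\lambda_m\bar u_m$ with all $\lambda_m>0$ and $\sum_m\lambda_m=1$. The numbers $w_i=\sum_{m\ge i}\lambda_m/m$ are strictly decreasing, sum to $1$, and satisfy $\sum_iw_iu_i=0$.

Let $\delta_i$ be the $i$-th standard basis vector, and set
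$$z_i=\big(u_i,\ \varepsilon(\delta_i-w)\big)\in\mathbb R^{n+2}.$$
Then $F\le1+2\varepsilon^2$, and $w$ is the only weight vector with $g(w)=0$. Max-Weights returns $\{1,\dots,m\}$, whose SSE is at least $\|\bar u_m\|^2\ge(1-\varepsilon)^2$. ∎

### 4.2 Other models

**The effect of repeated votes.** Suppose that at most $m$ equal votes are handed out, with at most $r$ going to any one expert. Let $f^*_{m,r}$ be the least SSE obtainable with at least one vote. Teams correspond to $r=1$. Maurey's argument corresponds to $r=m$ and gives an excess of at most $(F-g^*)/m$. The next theorem shows that this guarantee holds on all instances exactly when $r\ge(m-1)/4$.

**Theorem 5.** *For all positive integers $m$ and $r$,*
$$f^*_{m,r}-g^*\le\frac{F-g^*}{\min\{m,\,4r+1\}} .$$
*For each pair $(m,r)$, no smaller constant is valid for all $n$ and $k$.*

*Proof.* The case $m=1$ is immediate, and $f^*_{m,r}$ is nonincreasing in $m$. So for the upper bound we may assume $2\le m\le4r+1$. Take an optimal $w$, and replace expert $i$ by $r$ copies of weight $w_i/r$.

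If $r/w_1\ge m-1$, the first inequality in (3) with $\sigma=m-1$ gives $c_m\le\Delta/m$. Otherwise take $\sigma=r/w_1$. At least $r$ coordinates of $x$ then equal $1$, so
$$\nu\le\sigma-r\le\frac{\sigma^2}{4r}.$$
The second inequality in (3) gives $c_m\le\Delta/(4r+1)\le\Delta/m$. In both cases (1) completes the upper bound.

Orthonormal errors show that the constant is at least $1/m$. For the other lower bound, take the leader and followers of Theorem 2, but give each follower $2r$ private rounds. Then $F=2r+1$, and $g^*\to\frac12$ as $N\to\infty$. If the leader receives $i\le r$ votes and the followers receive $j$ in total, the SSE is at least
$$\frac{i^2+j^2+2rj}{(i+j)^2}\ge1 .$$
So the constant is at least $\frac{1/2}{2r+1/2}=\frac1{4r+1}$. ∎

**The effect of the error measure.** Two of the heuristics of Fazli et al. rank candidates by the sum of absolute errors. For that measure, no constant below $1$ works for all $k$.

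**Theorem 6.** *Suppose that $z_1,\dots,z_n$ lie in the unit ball of some norm on $\mathbb R^k$ and have the origin in their convex hull. Then the average of some team has norm at most $k/(k+2)$. For the $\ell_1$ norm, this bound is optimal for every $k$.*

*Proof.* Choose $w$ with $\sum_iw_iz_i=0$ and $s\le k+1$, and define $\rho_i$ and $J$ as before. Then $\|z_1\|\le J$ and
$$\Big\|\sum_{i\le s}z_i\Big\|=\Big\|\sum_{1<i\le s}(1-\rho_i)z_i\Big\|\le s-1-J .$$
So one of the teams $\{1\}$ and $\{1,\dots,s\}$ has an average of norm at most
$$\min\Big\{J,\ \frac{s-1-J}{s}\Big\}\le\frac{s-1}{s+1}\le\frac k{k+2}.$$

For tightness in $\ell_1$, take $z_i=\delta_i$ for $1\le i\le k$ and $z_0=-\mathbf 1/(k+2)$. Teams that omit expert $0$ have an average of norm $1$. Expert $0$ together with $j$ others gives
$$\frac{j(k+1)+(k-j)}{(j+1)(k+2)}=\frac k{k+2}. \qquad ∎$$

## 5 Conclusion

We determined the worst-case additive gap between Team Selection and Weight Assignment. Over $k$ rounds it is exactly the fraction $k/(5k+4)$ of the difference in SSE between the worst expert and the best weights. Teams of at most five members achieve this guarantee. Larger teams may help on a particular instance, but they do not improve the worst case.

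The same happens with three members when the loss is measured against the gain from pooling, and with four when it is measured against the squared radius of the predictions. It happens with six when the errors have nonnegative inner products and the loss is measured against $F$. All these bounds concern the recorded rounds and teams of at most the stated size. The constant $1/6$ is optimal as $k$ grows, and we have not determined its exact counterpart for each fixed $k$.
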